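\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\p}{\partial}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\numberwithin{equation}{section}

\begin{document}
\title[A density criterion for internal controllability]{A density criterion for the internal controllability of the Kawahara and Korteweg--de Vries equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Kawahara and Korteweg--de Vries equations on an interval $(0,L)$, driven by a force localized in a measurable set $\omega$. The force is square integrable in time, with values in $H^{-2}$ and $H^{-1}$ respectively. We prove that exact controllability to $L^2(dx/(L-x))$, for small data in any time and for all data in large time, holds if and only if $\omega$ has positive lower density at $L$. No state outside this space can be reached. If $|\omega\cap(L-r,L)|$ satisfies a doubling and a reverse doubling condition in $r$, the optimal weight is $1/|\omega\cap(x,L)|$. For $\omega=(l_1,l_2)$ we find all the reachable states that vanish on $(l_2,L)$, which answers a question of Capistrano-Filho, Pazoto and Rosier and of Capistrano-Filho and Gomes. We also obtain local controllability to trajectories, with $L^2$ controls, from every set of positive measure. The proofs rest on a sampling inequality that needs no boundary condition, and on a gluing theorem for solutions of arbitrary size.
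\end{abstract}
\maketitle

\section{Introduction}

\subsection{Presentation of the problem}
The Korteweg--de Vries (KdV) equation and its fifth order counterpart, the Kawahara equation \cite{Kaw}, are basic models for long dispersive waves. We treat them together. Let $n=1$ for KdV and $n=2$ for Kawahara, and put
\[
P=\p_t+D,\qquad D=\p_x+\p_x^3-(n-1)\p_x^5 .
\]
The control system, for a real function $u$, is
\begin{equation}\label{sys}
\begin{cases}
Pu+uu_x=f&\text{in }(0,T)\times(0,L),\\
\p_x^ju(t,0)=0\ \ (0\le j<n),\quad \p_x^ju(t,L)=0\ \ (0\le j\le n)&\text{in }(0,T),\\
u(0,x)=u_0(x)&\text{in }(0,L).
\end{cases}
\end{equation}
Solutions are taken in $X_T=C([0,T];L^2(0,L))\cap L^2(0,T;H^n(0,L))$. For a measurable set $\omega\subset(0,L)$, the controls localized in $\omega$ are the elements of
\[
\F_T(\omega)=\Big\{\sum_{j=0}^n\p_x^jh_j:\ h_j\in L^2((0,T)\times(0,L)),\ h_j=0\text{ outside }(0,T)\times\omega\Big\}.
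\]
Thus $\F_T((0,L))=L^2(0,T;H^{-n}(0,L))$, which is the natural class of forces for states in $L^2$.

Short waves travel to the left. A force can therefore create rough states on its left, but only smooth ones on its right, and the position of $\omega$ matters. This paper is concerned with the following question.

\medskip
\noindent\textit{For which sets $\omega$ is \eqref{sys} exactly controllable, and how does the space of admissible targets depend on $\omega$?}

\subsection{Previous results}
The boundary controllability of these equations on an interval was studied by Rosier \cite{Ros} and by Glass and Guerrero \cite{GG08,GG09}, among many others. For internal controls, Capistrano-Filho, Pazoto and Rosier \cite{CPR} proved three local results for KdV with $\omega=(l_1,l_2)$. The system is controllable to trajectories. If $l_2=L$, it is exactly controllable in $L^2(dx/(L-x))$. If $l_2<L$ and $l_1'<l_2$, the final state can be prescribed on $(0,l_1')$ and made to vanish on $(l_2,L)$; this is called regional controllability.

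For the Kawahara equation, the first of these results is due to Chen \cite{Chen}, and the other two to Capistrano-Filho and Gomes \cite{CG}. Both \cite{CPR} and \cite{CG} leave open what happens in the remaining interval $(l_1',l_2)$. This is Problem $\mathcal A$ of \cite{CG}. To the right of the control, classes of analytic reachable states were constructed in \cite{MRRR,CS,LRR}.

Measurable control sets are classical for the heat equation, where one uses analyticity \cite{AEWZ}. For KdV on the torus, Niu, Wang and Xiang \cite{NWX} proved local exact controllability from products of measurable sets, and Li \cite{Li} studied linear observability from sets of points. On the torus every wave visits every point, so the position of $\omega$ plays no role. For \eqref{sys} we know of no earlier result with measurable control sets, and of no necessary and sufficient condition on $\omega$.

\subsection{Main results}
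Fix $b\in(0,L]$ and a measurable set $\omega\subset(0,b)$. The case $b=L$ corresponds to exact controllability, and the case $b<L$ to regional controllability. Put
\[
m(r)=|\omega\cap(b-r,b)| .
\]
We say that $\omega$ is \emph{thick at $b$} if $\liminf_{r\to0}m(r)/r>0$. We use the same term for sets that are not contained in $(0,b)$.

A \emph{weight} is a continuous function $\rho$ on $[0,b)$ with $\inf\rho>0$. We write $L^2_\rho$ for the Hilbert space of functions on $(0,L)$ that vanish on $(b,L)$ and satisfy $\int_0^bu^2\rho\,dx<\infty$. For $\rho=1/(b-x)$ this space is denoted by $\cH_b$. We say that \eqref{sys} is \emph{exactly controllable to $L^2_\rho$ from $\omega$} if both of the following hold.
\begin{itemize}
\item For every $T>0$ there is $\delta>0$ such that, if $u_0\in L^2(0,L)$, $u_1\in L^2_\rho$ and $\|u_0\|_{L^2},\|u_1\|_{L^2}\le\delta$, then some $f\in\F_T(\omega)$ gives $u(T)=u_1$.
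\item For all $u_0\in L^2(0,L)$ and $u_1\in L^2_\rho$, such a control exists once $T$ is large enough, depending on $u_0$ and $u_1$.
\end{itemize}
Finally, $\cR(\omega)$ is the set of all states $u(T)$ obtained from $u_0=0$, with any $T>0$ and any $f\in\F_T(\omega)$.

\begin{theorem}\label{thA}
Let $0<b\le L$ and let $\omega\subset(0,b)$ be measurable. The following are equivalent.
\begin{itemize}
\item[(i)] $\omega$ is thick at $b$.
\item[(ii)] System \eqref{sys} is exactly controllable to $\cH_b$ from $\omega$.
\item[(iii)] $\cR(\omega)=\cR((0,b))$.
\item[(iv)] $\cR(\omega)\cap\cH_b$ is not meagre in $\cH_b$.
\end{itemize}
\end{theorem}

So a thick set reaches every state that the whole interval $(0,b)$ reaches, although it may be nowhere dense and have arbitrarily small measure. If thickness fails, a generic state of $\cH_b$ cannot be reached, whatever the time and the size of the control. The next result describes what remains true in that case. Call $\omega$ \emph{regular at $b$} if there are $\theta\in(0,1/2]$ and $K\ge2$ such that
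\begin{equation}\label{reg}
0<2m(\theta r)\le m(r)\le Km(\theta r)
\end{equation}
for all small $r>0$. This holds, for instance, when $m(r)\asymp r^\alpha$.

\begin{theorem}\label{thB}
Let $0<b\le L$ and let $\omega\subset(0,b)$ be measurable.
\begin{itemize}
\item[(i)] System \eqref{sys} is exactly controllable from $\omega$ to $L^2_\rho$ for at least one weight $\rho$ if and only if $m(r)>0$ for all $r>0$.
\item[(ii)] If $\omega$ is regular at $b$, it is exactly controllable to $L^2_\rho$ if and only if
\begin{equation}\label{wcond}
\inf_{0<x<b}\ \rho(x)\,|\omega\cap(x,b)|>0 .
\end{equation}
\item[(iii)] For every $\omega$, condition \eqref{wcond} is necessary for $\cR(\omega)\cap L^2_\rho$ not to be meagre in $L^2_\rho$.
\end{itemize}
\end{theorem}

For example, if $\alpha\ge1$ and $\omega$ is the union, over large $k$, of the intervals $(L-2^{-k}-2^{-\alpha k-1},L-2^{-k})$, then the optimal weight is $(L-x)^{-\alpha}$. Our third result shows that $\cH_b$ cannot be enlarged.

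\begin{theorem}\label{thC}
Let $0<b\le L$, and let $u\in X_T$ solve \eqref{sys} with $f\in\F_T((0,b))$. If $u(T)=0$ on $(b,L)$, then $u(T)\in\cH_b$. Consequently, if $\omega\subset(0,b)$ is thick at $b$, the elements of $\cR(\omega)$ that vanish on $(b,L)$ are exactly those of $\cH_b$.
\end{theorem}

With $\omega=(l_1,l_2)$ and $b=l_2$, this answers the question of \cite{CPR,CG}. For small data, or in large time, the final state can be made equal to $u_1$ on all of $(0,l_2)$ and to $0$ on $(l_2,L)$ if and only if
\[
\int_0^{l_2}\frac{u_1(x)^2}{l_2-x}\,dx<\infty .
\]
Here the control is allowed to act up to the point $l_2$. For controllability to trajectories, no geometric condition is needed.

\begin{theorem}\label{thD}
Let $\omega\subset(0,L)$ have positive measure.
\begin{itemize}
\item[(i)] Let $T>0$ and let $\bar u\in X_T$ solve \eqref{sys} with $f=0$. There is $\delta>0$ such that, if $\|u_0-\bar u(0)\|_{L^2}\le\delta$, then some $f\in L^2((0,T)\times\omega)$ gives $u(T)=\bar u(T)$.
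\item[(ii)] Every $u_0\in L^2(0,L)$ can be driven to $0$ by some $f\in L^2((0,T)\times\omega)$, if $T$ is large enough depending on $u_0$.
\end{itemize}
\end{theorem}

The main tool is a sampling inequality (Theorem \ref{sampling}). In its simplest form, it states that
\[
\int_0^T\!\!\int_a^bz^2\,dxdt\le C\int_0^T\!\!\int_{\omega\cap(a,b)}z^2\,dxdt
\]
for all smooth solutions of $Pz=0$, with no initial or boundary condition, provided that $\omega$ has positive lower density at the two ends of $(a,b)$. It resembles Luecking's theorem on dominating sets for Bergman spaces \cite{Lue}, but here only two points matter. By duality, any force in $(a,b)$ can be moved onto $\omega$ without changing the solution outside $(a,b)$, or at times $0$ and $T$. Since the nonlinearity is subcritical, scaling then allows us to glue solutions of any size (Theorem \ref{glue}). The use of compactly supported corrections is in the spirit of Corvino's gluing \cite{Cor} and of the fictitious control method \cite{CL}. Controllability to trajectories from open intervals \cite{CPR,Chen} and the decay of the damped KdV equation \cite{Paz} are used as known results.

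Section \ref{s2} collects linear estimates. The sampling inequality is proved in Section \ref{s3}. Section \ref{s4} contains the gluing theorem and the proof of Theorem \ref{thD}. Theorems \ref{thA} and \ref{thB} are proved in Section \ref{s5}, and Theorem \ref{thC} in Section \ref{s6}. Section \ref{s7} lists some open problems.

\section{The equations on a bounded interval}\label{s2}

We put $N=2n+1$ and abbreviate $L^q(0,T;H^s)$ to $L^qH^s$. The symbol $\|\cdot\|$ is the $L^2$ norm in all the variables present. We write $X_T(I)$ for the analogue of $X_T$ on an interval $I$, and $Y_T=L^\infty_{t,x}\cap L^2H^{2n}$. We have
\begin{equation}\label{bil}
\begin{split}
\|uw\|&\le\|u\|_{L^\infty L^2}\|w\|_{L^2L^\infty},\\
\|(uw)_x\|&\le\|u_x\|\,\|w\|_{L^\infty_{t,x}}+\|u\|_{L^\infty L^2}\|w_x\|_{L^2L^\infty}.
\end{split}
\end{equation}
In particular $uu_x\in L^2H^{-1}$ for $u\in X_T$.

We also need the rescaled operators
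\[
P_\sigma=\p_t+D_\sigma,\qquad D_\sigma=\sigma^{2n}\p_x+\sigma^{2n-2}\p_x^3-(n-1)\p_x^5,\qquad0\le\sigma\le L+1,
\]
with the convention $\sigma^0=1$. The substitution $(t,x)\to(t_0+r^Nt,x_0+rx)$ turns $P_\sigma$ into $r^{-N}P_{\sigma r}$, and the reflection $(t,x)\to(-t,-x)$ turns $P_\sigma$ into $-P_\sigma$. All constants are uniform in $\sigma$.

\subsection{The linear system}
Suppose that $u\in X_T$ and $Pu\in L^1H^{-n}$. For $\psi\in C_c^\infty(0,T)$, the average $\int\psi u\,dt$ belongs to $H^{n+1}(0,L)$. The boundary conditions are imposed on these averages. This gives the usual mild solutions, and it shows that the conditions are local in $x$. We shall often use the following consequence.
\begin{equation}\label{auto}
\parbox{0.84\textwidth}{If $u\in L^2H^n$ and $Pu\in L^2H^{-n}$ in a neighborhood of $x=b$, and $u=0$ for $x>b$, then $\p_x^ju(t,b)=0$ for $0\le j\le n$.}
\end{equation}

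\begin{lemma}\label{lin}
For $u_0\in L^2(0,L)$ and $F\in L^2H^{-n}+L^1L^2$, the equation $Pu=F$, with the initial and boundary conditions of \eqref{sys}, has a unique solution $u\in X_T$, which depends continuously on the data. It satisfies
\begin{equation}\label{green}
(u(T),w(T))-(u_0,w(0))=\int_0^T\big(\langle F,w\rangle+(u,Pw)\big)dt
\end{equation}
for every $w\in C^1([0,T];L^2)\cap C([0,T];H^N)$ such that $\p_x^jw(t,0)=0$ for $j\le n$ and $\p_x^jw(t,L)=0$ for $j<n$. If $F\in L^2H^{-n}$, then $u(T)\in\cH_L$.
\end{lemma}

\begin{proof}
Existence is classical: one uses semigroup theory and the multiplier $(1+x)u$ (see \cite{Ros,CPR,GG09,CG}). Formula \eqref{green} follows by regularizing $u$ in time and integrating by parts. It implies uniqueness.

The last assertion is the duality argument of \cite{CPR,CG}. Replacing $u$ by $tu$, we may assume $u_0=0$. Let $w$ solve $Pw=0$, with the above boundary conditions and $w(T)\in C_c^\infty(0,L)$. Then $E=\int(L-x)w^2dx$ satisfies
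\[
E'=5(n-1)\|w_{xx}\|^2+3\|w_x\|^2-\|w\|^2 .
\]
Since $\|w\|^2\le\|w_x\|^2+CE$, Gronwall's lemma gives $\|w\|_{L^2H^n}^2\le CE(T)$. By \eqref{green}, $|(u(T),w(T))|\le CE(T)^{1/2}$, and so $u(T)\in\cH_L$.
\end{proof}

We also recall the Kato smoothing effect on the line \cite{KPV}: for bounded intervals $J,J'$,
\begin{equation}\label{kato}
\|e^{-tD_\sigma}\varphi\|_{L^2(J;H^n(J'))}\le C\|\varphi\|_{L^2(\R)} .
\end{equation}

\subsection{Non-homogeneous system}
As in \cite{BSZ}, we use the Laplace transform in time, denoted by a hat. Let $\re s\ge\gamma_0$, with $\gamma_0$ large, and put $\Lambda=|s|^{1/N}$. Regard $D_\sigma$ as a polynomial. The roots $\lambda$ of $s+D_\sigma(\lambda)$, divided by $\Lambda$, lie within $O(\Lambda^{-2})$ of the $N$-th roots of $(-1)^ns/|s|$. They are therefore simple and holomorphic in $s$, and $|D_\sigma'(\lambda)|\asymp\Lambda^{2n}$. None is purely imaginary, because $D_\sigma(i\R)\subset i\R$. Counting them for real $s$ and letting $\arg s$ vary, we find that:
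\begin{itemize}
\item $n$ roots, forming a set $\Sigma_-$, satisfy $\re\lambda\le-c\Lambda$;
\item the other $n+1$ roots, forming a set $\Sigma_+$, have positive real part, and all of them except at most one satisfy $\re\lambda\ge c\Lambda$.
\end{itemize}
The fundamental solution of $s+D_\sigma$ on $\R$ is
\[
G_s(x)=\sum_{\lambda\in\Sigma_-}\frac{e^{\lambda x}}{D_\sigma'(\lambda)}\quad(x>0),\qquad G_s(x)=-\sum_{\lambda\in\Sigma_+}\frac{e^{\lambda x}}{D_\sigma'(\lambda)}\quad(x<0).
\]
It belongs to $W^{2n,\infty}(\R)$, and
\begin{equation}\label{G}
\begin{split}
\|\p_x^jG_s\|_{L^\infty}&\le C\Lambda^{j-2n}\qquad(j\le2n),\\
|\p_x^jG_s(x)|&\le C_j\Lambda^{j-2n}e^{-c\Lambda x}\qquad(x>0,\ j\ge0).
\end{split}
\end{equation}

\begin{lemma}\label{regu}
Let $U$ be the solution given by Lemma \ref{lin} with $u_0=0$.
\begin{itemize}
\item[(i)] If $F\in L^2L^2$, then $\|U\|_{Y_T}\le C\|F\|$. Moreover, for $\gamma\ge\gamma_0$,
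\[
\|e^{-\gamma t}U\|_{L^\infty_{t,x}}+\|e^{-\gamma t}U_x\|_{L^2L^\infty}\le C\gamma^{-1/6}\|e^{-\gamma t}F\| .
\]
\item[(ii)] If $b<L$ and $F\in\F_T((0,b))$, then $U\in L^2(0,T;H^{n+1}(b,L))$.
\end{itemize}
\end{lemma}

\begin{proof}
Extend $F$ by zero, and solve for all $t>0$. Then
\[
\hat U=G_s*\hat F+\sum_{\lambda\in\Sigma_-}\alpha_\lambda e^{\lambda x}+\sum_{\lambda\in\Sigma_+}\alpha_\lambda e^{\lambda(x-L)} .
\]
Divide each boundary condition of order $j$ by $\Lambda^j$. We get a linear system for the $\alpha_\lambda$ with bounded entries. In the $n+1$ equations at $x=L$, the coefficients of the $\alpha_\lambda$ with $\lambda\in\Sigma_-$ are $O(e^{-c\Lambda})$. Up to these entries the matrix is block triangular, and its diagonal blocks are Vandermonde matrices in the separated numbers $\lambda/\Lambda$. So its inverse is bounded if $\gamma_0$ is large.

In case (i), \eqref{G} gives $\sup_x|\p_x^j\hat U|\le C\Lambda^{j-2n}\|\hat F(s)\|$ for $j\le2n$. Plancherel's theorem on the line $\re s=\gamma$ gives
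\[
\|e^{-\gamma t}\p_x^jU\|\le C\gamma^{(j-2n)/N}\|e^{-\gamma t}F\| .
\]
The inversion formula and the Cauchy--Schwarz inequality give $\|e^{-\gamma t}U\|_{L^\infty_{t,x}}\le C\gamma^{1/2-2n/N}\|e^{-\gamma t}F\|$. We conclude with $\|U_x\|_{L^\infty}^2\le C\|U_x\|\,\|U_x\|_{H^1}$.

In case (ii), write $F=\sum\p_x^jh_j$, so that $G_s*\hat F=\sum\p_x^jG_s*\hat h_j$, and put $B=\sum\|\hat h_j(s)\|$. By \eqref{G} and Young's inequality, $\|G_s*\hat F\|_{H^{n+1}(b,L)}\le CB$. The right-hand sides of the linear system are $O(B)$ at $x=0$ and $O(e^{-c\Lambda}B)$ at $x=L$. Hence $\alpha_\lambda=O(B)$ on $\Sigma_-$ and $\alpha_\lambda=O(e^{-c\Lambda}B)$ on $\Sigma_+$. Since $b>0$, this gives $\|\hat U\|_{H^{n+1}(b,L)}\le CB$, and Plancherel's theorem applies.
\end{proof}

\begin{corollary}\label{diff}
If $u^-,u^+\in X_T$ solve \eqref{sys} with the same $u_0$ and with forces $f^\pm\in L^2L^2$, then $u^--u^+\in Y_T$.
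\end{corollary}

\begin{proof}
Let $q=(u^-+u^+)/2$. The difference $e=u^--u^+$ solves $Pe+(qe)_x=f^--f^+$ with $e(0)=0$. This linear problem has at most one solution in $X_T$, because $\|(qe)_x\|_{L^1L^2}\le C\|q\|_{L^2H^1}\|e\|_{L^2H^1}$ and $\|q\|_{L^2H^1}$ is small on short time intervals. By \eqref{bil} and Lemma \ref{regu}(i), the map $F\mapsto f^--f^+-(qU)_x$ is a contraction for the norm $\|e^{-\gamma t}F\|$ if $\gamma$ is large. Its fixed point gives a solution in $X_T\cap Y_T$.
\end{proof}

The same uniqueness argument shows that \eqref{sys} has at most one solution in $X_T$.

\section{A sampling inequality in weighted spaces}\label{s3}

Let $\omega$ be measurable and let $I=(a,b)$. Put $m_a(r)=|\omega\cap(a,a+r)|$ and $m_b(r)=|\omega\cap(b-r,b)|$. We call $I$ \emph{admissible}, with constants $\theta$ and $K$, if $m_a$ and $m_b$ satisfy \eqref{reg} for all $0<r\le|I|$. It suffices that each of them satisfies \eqref{reg} for small $r$, since one can then decrease $\theta$ and increase $K$. Note also that
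\begin{equation}\label{thickadm}
m_a(r),m_b(r)\ge cr\ \text{ for all }r\le|I|\quad\Longrightarrow\quad\text{one can take }\theta=c/2,\ K=2/c^2 .
\end{equation}
For $x\in I$, let $d(x)$ be the distance to the nearest endpoint $e$ of $I$, and let
\[
\kappa(x)=\frac{m_e(d(x))}{d(x)}\in(0,1].
\]

In this section $I=(0,1)$ and $T\ge T_0>0$. The constants in Theorem \ref{sampling} and Proposition \ref{move} depend only on $\theta$, $K$, $T_0$ and $L$. By scaling, these two results hold for $P$ on any admissible $I\subset(0,L)$ and for any $T>0$, with constants that also depend on $|I|$ and $T$.

\begin{theorem}\label{sampling}
Let $I$ be admissible. If $z,F\in C^\infty([0,T]\times\bar I)$ and $P_\sigma z=\p_x^{2n}F$, then
\begin{equation}\label{samp}
\int_0^T\!\!\int_I\kappa z^2\le C\int_0^T\!\!\int_{\omega\cap I}z^2+C\int_0^T\!\!\int_I\kappa d^2F^2 .
\end{equation}
\end{theorem}

\subsection{Estimates at one scale}
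The first lemma says that, up to a compact error, one point on each side of a source absorbs the waves that it emits.

\begin{lemma}\label{param}
Let $J_-,I_0,J_+$ be disjoint compact subintervals of $(0,1)$, in this order. There are a compact interval $I_1\subset(0,1)$ and a constant $C$ with the following property. For $g\in L^2((0,T_0)\times I_0)$ and $y_\pm\in J_\pm$, there are $h_\pm\in L^2(0,T_0)$, and $v,R$ supported in $[0,T_0]\times I_1$, such that
\[
P_\sigma v=g-h_-(t)\delta_{y_-}-h_+(t)\delta_{y_+}+R\quad\text{in }\mathcal D'(\R^2)
\]
and $\|v\|_{L^2H^{2n}}+\|h_-\|+\|h_+\|+\|R\|_{H^{1/2}(\R^2)}\le C\|g\|$.
\end{lemma}

\begin{proof}
Split $g$ at $t=T_0/2$. By the reflection $(t,x)\to(T_0-t,1-x)$, it suffices to treat $g$ supported in $t\le T_0/2$, using only the point $y=y_-$. For $\re s\ge\gamma_0$ define
\[
\beta_\lambda=\int_{I_0}e^{\lambda(y-x)}\hat g(s,x)\,dx,\qquad\hat h=\sum_{\lambda\in\Sigma_+}\beta_\lambda,\qquad\hat V=G_s*\hat g-\hat h\,G_s(\cdot-y).
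\]
The functions $\hat h$ and $\hat V$ are holomorphic in $s$, and
\[
|\hat h|\le C\|\hat g(s)\|,\qquad\sup_x|\p_x^j\hat V|\le C\Lambda^{j-2n}\|\hat g(s)\|\quad(j\le2n).
\]
By the Paley--Wiener theorem, they are the transforms of functions $h$ and $V$ that vanish for $t<0$, and $P_\sigma V=g-h\delta_y$. On bounded sets, $h$ is bounded in $L^2$, and $V$ is bounded in $L^2H^{2n}$ and in $H^{1/2}_{t,x}$, by $C\|g\|$. Here we used $2n/N>1/2$.

Let $\zeta\in C_c^\infty(0,1)$ equal $1$ near the convex hull of $J_-\cup I_0$. We claim that every $x$-derivative of $\hat V$ is $O(e^{-c\Lambda}\|\hat g(s)\|)$ on the support of $\zeta'$. To the right of $I_0$ this follows from \eqref{G}. For $x<y$ we have
\[
\hat V=-\sum_{\lambda\in\Sigma_+}\frac{e^{\lambda(x-y)}}{D_\sigma'(\lambda)}(\beta_\lambda-\hat h).
\]
If $\re\lambda\ge c\Lambda$, the exponential is small on the support of $\zeta'$. If there is an exceptional root $\lambda_0$, then $\beta_{\lambda_0}-\hat h=-\sum_{\lambda\in\Sigma_+\setminus\{\lambda_0\}}\beta_\lambda$, and these terms are exponentially small because $y$ is at positive distance from $I_0$. This proves the claim.

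Take a smooth $\chi(t)$ equal to $1$ for $t\le T_0/2$ and to $0$ for $t\ge T_0$. The functions $v=\chi\zeta V$, $h_-=\chi h$ and $R=\chi'\zeta V+\chi[D_\sigma,\zeta]V$ have the required properties.
\end{proof}

\begin{lemma}\label{cell}
Let $I_0,J_0,J_1,J_2,\dots$ be compact subintervals of $(0,1)$, with $\max I_0<\min J_0$ and $\max J_k\to0$. Let $M,\eps>0$. There is an integer $p$ such that, for all $\sigma$, all $y_k\in J_k$, and all smooth $z,F$ on $[0,T_0]\times[0,1]$ with $P_\sigma z=\p_x^{2n}F$,
\[
\int_0^{T_0}\!\!\!\int_{I_0}z^2\le p\sum_{k=0}^p\int_0^{T_0}\!z(t,y_k)^2dt+p\int_0^{T_0}\!\!\!\int_{1/p}^{1-1/p}\!F^2+\eps\int_0^{T_0}\!\!\!\int_0^1d^Mz^2 .
\]
\end{lemma}

\begin{proof}
Suppose that the inequality fails for every $p$, with data $\sigma_p$, $y_{p,k}$, $z_p$, $F_p$ normalized by $\int_0^{T_0}\!\int_{I_0}z_p^2=1$. Then $\iint d^Mz_p^2\le1/\eps$. Also $F_p\to0$ in $L^2(0,T_0;L^2_{\rm loc}(0,1))$, and $z_p(\cdot,y_{p,k})\to0$ in $L^2(0,T_0)$ for each $k$. After extraction, $\sigma_p\to\sigma$, $y_{p,k}\to y_k\in J_k$ for each $k$, and $z_p\rightharpoonup z$ in $L^2(d^M\,dxdt)$. The limit solves $P_\sigma z=0$.

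\smallskip
\noindent\textbf{Step 1: $z=0$.} For $\psi\in C_c^\infty(0,T_0)$, put $z^\psi(x)=\int\psi z\,dt$. We have $D_{\sigma_p}z_p^\psi=z_p^{\psi'}+\p_x^{2n}F_p^\psi$. So $z_p^\psi$ is bounded in $H^1_{\rm loc}(0,1)$, and it converges locally uniformly. Hence $z^\psi(y_k)=0$ for all $k$.

Since $D_\sigma z^\psi=z^{\psi'}$ for every $\psi$, these functions are smooth in $(0,1)$. Variation of constants, starting from $x=1/2$, gives
\[
|z^\psi(x)|\le C_\psi+C\int_x^{1/2}|z^{\psi'}(y)|\,dy\qquad(0<x<1/2).
\]
Let $j\ge1$ be an integer. If $x^jz^\psi\in L^1(0,1/2)$ for all $\psi$, Fubini's theorem shows that the same is true with $j-1$ in place of $j$. This property holds for $j\ge M/2$, and hence for $j=0$. The differential equations then show that every $z^\psi$ is smooth up to $x=0$. Its zeros accumulate at $0$, so all its derivatives vanish there.

Now regularize $z$ in time and extend it by zero to $x<0$. The preceding bounds are locally uniform under translations of $\psi$, so we obtain a solution of $P_\sigma z=0$ in a rectangle, which vanishes for $x<0$. The only characteristic lines of $P_\sigma$ are the lines $t=\text{const}$. By Holmgren's theorem \cite[Theorem 8.6.8]{Hor}, this solution vanishes. Hence $z=0$.

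\smallskip
\noindent\textbf{Step 2: the contradiction.} Fix $k$ such that $J_k$ lies to the left of $I_0$. Apply Lemma \ref{param} with $g=1_{I_0}z_p$, $y_-=y_{p,k}$ and $y_+=y_{p,0}$, and pair the resulting identity with $z_p$. We get
\[
1=-\iint F_p\,\p_x^{2n}v_p+\sum_\pm\int h_{p,\pm}(t)z_p(t,y_\pm)\,dt-\iint R_pz_p .
\]
The first two terms tend to $0$. So does the last one, because $(R_p)$ is precompact in $L^2((0,T_0)\times I_1)$ and $z_p\rightharpoonup0$. This is absurd.
\end{proof}

\subsection{Proof of Theorem \ref{sampling}}
Write $m=m_0$ and define $M$ by $\theta^{-M}=K$. By \eqref{reg},
\begin{equation}\label{doub}
m(r)\le K(r/x)^Mm(x)\qquad(0<x\le r\le1).
\end{equation}
Take $I_0=[\theta^4,\theta^3]$ and $J_k=[\theta^{k+2},\theta^{k+1}]$. Again by \eqref{reg},
\begin{equation}\label{mass}
|\omega\cap rJ_k|\ge\tfrac12m(\theta^{k+1}r)\ge\tfrac12K^{-k-1}m(r).
\end{equation}
Let $r=\theta^j$ with $j\ge1$. Cover $[0,T]$ by subintervals of length $T_0r^N$, with overlap at most two. On each of them apply Lemma \ref{cell} to $z(t_0+r^Nt,rx)$, for which the role of $F$ is played by $rF(t_0+r^Nt,rx)$. Add the resulting inequalities, average over $ry_k\in\omega\cap rJ_k$, and multiply by $m(r)$. By \eqref{mass},
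\begin{align*}
\frac{m(r)}r\int_0^T\!\!\int_{rI_0}z^2\le{}&C_\eps\int_0^T\!\!\int_{\omega\cap(\theta^{p+2}r,r)}z^2+C_\eps\,r\,m(r)\int_0^T\!\!\int_{r/p}^rF^2\\
&+2\eps\int_0^T\!\!\int_0^r\frac{m(r)}r\Big(\frac xr\Big)^Mz^2 .
\end{align*}
On $rI_0$ we have $\kappa\le\theta^{-4}m(r)/r$. By \eqref{doub}, we have $rm(r)\le C_\eps\kappa d^2$ on $(r/p,r)$, and the weight in the last integral is at most $K\kappa(x)x/r$. Now sum over $j\ge1$. The intervals $rI_0$ cover $(0,\theta^4]$. The intervals in the first two terms on the right have overlap bounded in terms of $p$ and $\theta$. Finally, the sum of $x/r$ over those $r=\theta^j$ that exceed $x$ is at most $2$. Denoting by $Q$ the sum of the two integrals on the right of \eqref{samp}, we obtain
\begin{equation}\label{left}
\int_0^T\!\!\int_0^{\theta^4}\kappa z^2\le C_\eps Q+4K\theta^{-4}\eps\int_0^T\!\!\int_0^1\kappa z^2 .
\end{equation}
By reflection, the same bound holds on $(1-\theta^4,1)$.

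For the central part, use Lemma \ref{cell} with $I_0=[\theta^4,1-\theta^4]$, $J_0=[1-\theta^5,1-\theta^6]$ and the same $J_k$ for $k\ge1$, and argue as above with $r=1$. We have $|\omega\cap J_0|\ge\frac12K^{-5}m(1)$, and $\kappa\le\theta^{-4}m(1)$ on $I_0$. By \eqref{doub} at both endpoints, $m(1)d^M\le K\kappa$ on $I$. So the bound \eqref{left} also holds on $I_0$. We add the three bounds and take $\eps=\theta^4/(24K)$ to absorb the last terms. \qed

\subsection{Moving a force onto $\omega$}
Functions defined on $(0,T)\times I$ are extended by zero.

\begin{proposition}\label{move}
Let $I$ be admissible. There is a linear map $g\mapsto(v,h)$, defined when $\kappa^{-1/2}g\in L^2((0,T)\times I)$, with the following properties. The function $h$ vanishes outside $(0,T)\times(\omega\cap I)$. The function $v\in C(\R;H^n(\R))$ is supported in $[0,T]\times\bar I$. Moreover $P_\sigma v=g-h$ in $\mathcal D'(\R^2)$, and
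\[
\|h\|+\|v\|_{L^\infty H^n}+\|v\|_{L^2H^{2n}}+\max_{j\le n}\|\kappa^{-1/2}\p_x^jv\|_{L^2L^\infty}\le C\|\kappa^{-1/2}g\| .
\]
\end{proposition}

\begin{proof}
Consider the pairs $(1_\omega z,F)$, with $z$ and $F$ as in Theorem \ref{sampling}. They form a subspace of $L^2((0,T)\times(\omega\cap I))\times L^2(\kappa d^2\,dxdt)$. By \eqref{samp}, the functional $(1_\omega z,F)\mapsto\iint gz$ is well defined and bounded on it. The Riesz theorem on its closure gives $h$ and $V$, linear in $g$, such that
\[
\iint gz=\iint hz+\iint VF,\qquad\|h\|+\|\kappa^{-1/2}d^{-1}V\|\le C\|\kappa^{-1/2}g\| .
\]
Take $z=0$ and $F=\psi(t)x^j$ with $j<2n$. We see that the first $2n$ moments of $V(t)$ vanish, so $V=-\p_x^{2n}v$ with $v\in L^2(0,T;H_0^{2n}(I))$. Next take any $z\in C_c^\infty(\R^2)$, and for $F$ a $2n$-fold primitive of $P_\sigma z$ in $x$. Then $\iint(g-h)z=-\iint vP_\sigma z$, that is, $P_\sigma v=g-h$.

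Since $D_\sigma$ is skew-adjoint on $\R$, the regularizations of $v$ in $x$ satisfy
\[
\frac d{dt}\|\p_x^nv\|^2=2(-1)^n(\p_x^{2n}v,P_\sigma v).
\]
Applied to differences, this identity shows that they converge in $C(\R;H^n)$, and it gives the bound in $L^\infty H^n$. Finally, for $x\le1/2$ and $j\le n$,
\[
|\p_x^jv(t,x)|\le\int_0^x|V|\le\Big(\int_0^xy\,m_0(y)\,dy\Big)^{1/2}\|\kappa^{-1/2}d^{-1}V(t)\| ,
\]
and the first factor is at most $\kappa(x)^{1/2}$. The case $x\ge1/2$ is symmetric.
\end{proof}

Note that $v(0)=v(T)=0$, by continuity. We write $v=\mathcal Vg$.

\section{Gluing and controllability to trajectories}\label{s4}

\subsection{Gluing: the nonlinear system}
The next lemma removes the error made by an approximate solution.

\begin{lemma}\label{corr}
Let $I$ be admissible. There are $\delta,C>0$ with the following property. Let $\bar u\in X_T(I)$, let $g_0,\dots,g_n$ vanish outside $(0,T)\times I$, and assume that
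\[
\|\bar u\|_{X_T(I)}\le\delta,\qquad\eta:=\sum_j\|\kappa^{-1/2}g_j\|\le\delta .
\]
Then there are $w\in X_T(\R)$, supported in $\bar I$, with $w(0)=w(T)=0$, and $h_0,\dots,h_n$ vanishing outside $\omega\cap I$, such that
\[
Pw+\p_x\Big(\bar uw+\frac{w^2}2\Big)+\sum_j\p_x^jg_j=\sum_j\p_x^jh_j\quad\text{in }(0,T)\times\R
\]
and $\|w\|_{X_T(\R)}+\sum\|h_j\|\le C\eta$. If $\inf\kappa>0$ and $g_j=0$ for $j\ge1$, one can take $h_j=0$ for $j\ge1$.

The same holds for $P_\sigma$ when $I=(0,1)$ and $T\ge1$. In that case $\delta$ and $C$ depend only on $\theta$, $K$, $L$ and, for the last assertion, on a lower bound for $\kappa$.
\end{lemma}

\begin{proof}
Consider the functions $w\in X_T(\R)$ that are supported in $\bar I$, vanish at $t=0$ and $t=T$, and have finite norm $|\!|\!|w|\!|\!|=\|w\|_{X_T}+\|\kappa^{-1/2}w\|_{L^2L^\infty}$. In this Banach space we solve
\[
w=-\sum_j\p_x^j\mathcal Vg_j-\p_x\mathcal V\Big(\bar uw+\frac{w^2}2\Big).
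\]
Proposition \ref{move} gives $|\!|\!|\p_x^j\mathcal Vg|\!|\!|\le C\|\kappa^{-1/2}g\|$ for $j\le n$. By \eqref{bil}, $\|\kappa^{-1/2}uw\|\le\|u\|_{X_T(I)}|\!|\!|w|\!|\!|$. So the right-hand side is a contraction on a ball of radius $C\eta$ if $\delta$ is small. Applying $P$ to the fixed point gives the equation.

For the last assertion, solve instead $w=-\mathcal V\big(g_0+(\bar uw+w^2/2)_x\big)$ in $C([0,T];H^n)\cap L^2H^{2n}$, using the second inequality in \eqref{bil}.
\end{proof}

\begin{theorem}\label{glue}
Let $\omega$ be thick at $b\in(0,L]$. Let $u^\pm\in X_T$ solve
\[
Pu^\pm+u^\pm u_x^\pm=f^\pm=\sum_{j=0}^n\p_x^jg_j^\pm,\qquad g_j^\pm\in L^2((0,T)\times(0,L)).
\]
Assume that $u^-$ satisfies the boundary conditions at $0$, and $u^+$ those at $L$. Assume also that $u^-(0)=u^+(0)$ and $u^-(T)=u^+(T)$ on some interval $(b_0,b)$. Then there are $a\in(b_0,b)$ and a solution $u\in X_T$ of \eqref{sys}, with $f=\sum\p_x^jg_j$ and $g_j\in L^2$, such that:
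\begin{itemize}
\item[(i)] $(u,g_j)=(u^-,g_j^-)$ for $x<a$, and $(u,g_j)=(u^+,g_j^+)$ for $x>b$;
\item[(ii)] $g_j=0$ for $x\in(a,b)\setminus\omega$;
\item[(iii)] $u(0)=u^\pm(0)$ and $u(T)=u^\pm(T)$ on $(a,b)$.
\end{itemize}
If $g_j^\pm=0$ for $j\ge1$ and $u^--u^+\in Y_T$, one can take $g_j=0$ for $j\ge1$.
\end{theorem}

\begin{proof}
We first choose $a$ by F. Riesz's rising sun argument. Let $c>0$ be such that $m_b(r)\ge2cr$ for small $r$. For small $\eps$, let $a$ be a maximum point of $|\omega\cap(x,b)|-c(b-x)$ on $[b-\eps,b]$. Then $a<b$, and $|\omega\cap(a,x)|\ge c(x-a)$ for $a<x\le b$. By \eqref{thickadm}, we obtain arbitrarily short admissible intervals $(a,b)$, with fixed constants $\theta,K$ and with $\kappa\ge c$.

Put $r=b-a$, and replace $u^\pm$ and $g_j^\pm$ by
\[
r^{2n}u^\pm(r^Nt,a+rx),\qquad r^{4n+1-j}g_j^\pm(r^Nt,a+rx).
\]
The equation is preserved, with $P_r$ in place of $P$. The interval becomes $I=(0,1)$, and the time becomes $Tr^{-N}\ge1$. Compared with their values over $(0,T)\times(a,b)$, the norms $\|u^\pm\|_{L^\infty L^2}$, $\|\p_x^ju^\pm\|$ and $\|g_j^\pm\|$ are multiplied by $r^{2n-1/2}$, $r^{n-1+j}$ and $r^{3n-j}$ respectively. All the exponents are nonnegative, and the first is positive. The $L^2$ norms over $(0,T)\times(a,b)$ tend to $0$ as $a\to b$. Hence the rescaled quantity
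\[
\eta_0=\sum_\pm\Big(\|u^\pm\|_{X(I)}+\sum_j\|1_Ig_j^\pm\|\Big)
\]
tends to $0$.

Fix a smooth $\zeta$ equal to $1$ for $x\le1/3$ and to $0$ for $x\ge2/3$. Put $e=u^--u^+$ and $\bar u=\zeta u^-+(1-\zeta)u^+$. Then
\begin{equation}\label{err}
\begin{split}
P_r\bar u+\bar u\bar u_x={}&\zeta f^-+(1-\zeta)f^++[D_r,\zeta]e\\
&+\tfrac12\zeta'e(u^-+u^+)-\tfrac12\big(\zeta(1-\zeta)e^2\big)_x .
\end{split}
\end{equation}
The commutator has order $2n$, and $e\in L^2H^n$. By the Leibniz rule and \eqref{bil}, the right-hand side can be written as $\sum_{j\le n}\p_x^j\bar g_j$. Here $\bar g_j=g_j^-$ for $x<1/3$, $\bar g_j=g_j^+$ for $x>2/3$, and $\sum\|1_I\bar g_j\|\le C(\eta_0+\eta_0^2)$. For small $r$, Lemma \ref{corr} applies to $\bar u$ and $1_I\bar g_j$. Then $u=\bar u+w$ solves the equation with $g_j=(1-1_I)\bar g_j+h_j$, and it satisfies (i)--(iii). If $b=L$, the correction $w$ satisfies the boundary conditions by \eqref{auto}.

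Under the additional hypotheses, the rescaled norm of $e$ in $Y(I)$ also tends to $0$. So the right-hand side of \eqref{err} is small in $L^2$ over $I$, and we use the last assertion of Lemma \ref{corr}.
\end{proof}

\subsection{Proof of Theorem \ref{thD}}
We start from the case of an open interval.

\begin{proposition}\label{known}
Theorem \ref{thD} holds, for every $L>0$, when $\omega=(l_1,l_2)$ with $0<l_1<l_2<L$.
\end{proposition}

\begin{proof}
Part (i) is \cite[Theorem 1.1]{CPR} for KdV. For Kawahara it is \cite[Theorem 1.1]{Chen}, in the form stated in \cite[Theorem 5.1]{CG}.

By (i), to prove (ii) it suffices to show that the feedback $f=-1_\omega u$ gives $\|u(t)\|\to0$. For KdV this is due to Pazoto \cite{Paz}. For Kawahara we give a short argument. The damped problem is globally well posed in $L^2$, and the multipliers $u$ and $xu$ give (see \cite{VS})
\[
\frac d{dt}\|u\|^2=-u_{xx}(t,0)^2-2\int_\omega u^2,\qquad\sup_{t\ge0}\int_t^{t+1}\|u\|_{H^2}^2<\infty .
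\]
Let $\nu>0$ satisfy $\nu^4=\nu^2+1$. Take $\phi\in C^\infty([0,L])$ equal to $\cosh(\nu x)-1$ on $[0,l_1]$, and to $1-\cosh(\nu(L-x))$ on $[l_2,L]$. Outside $\omega$ we have $D\phi=0$ and $\phi'\ge cx(L-x)$. Since $\phi$ and $\phi'$ vanish at both ends,
\[
\frac d{dt}\int_0^L\phi u=\frac12\int_0^L\phi'u^2+\int_\omega(D\phi-\phi)u-\phi''(0)u_{xx}(t,0).
\]
The energy identity bounds $1_\omega u$ and $u_{xx}(\cdot,0)$ in $L^2$ over $t\in(0,\infty)$. Hence $\int_0^t\!\int_0^Lx(L-x)u^2\le C(1+\sqrt t)$. So along some sequence of times, $u$ is bounded in $H^2$ and $\int x(L-x)u^2\to0$. By compactness $\|u\|\to0$ along this sequence, and $\|u(t)\|$ is nonincreasing.
\end{proof}

Now let $|\omega|>0$, and let $b\in(0,L)$ be a Lebesgue density point of $\omega$. Then $\omega$ is thick at $b$. Choose open intervals $\omega^-\Subset(b,L)$ and $\omega^+\Subset(0,b/2)$. Proposition \ref{known} gives two solutions $u^\pm$, with the prescribed initial and final states and with $L^2$ controls supported in $\omega^\pm$. By Corollary \ref{diff}, $u^--u^+\in Y_T$. Apply Theorem \ref{glue} with $b_0=b/2$. The glued solution has the same initial and final states. Its control belongs to $L^2$ and vanishes outside $\omega\cap(a,b)$. This proves Theorem \ref{thD}. \qed

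\section{Exact controllability}\label{s5}

In this section $\omega\subset(0,b)$.

\subsection{Exact controllability: sufficient conditions}
We first reduce the problem to a neighborhood of $b$.

\begin{lemma}\label{leftsol}
Let $u_1\in L^2(0,L)$. Assume that $\|u_1\|$ is small depending on $T$, or that $T$ is large depending on $u_1$. Then there is $u^-\in X_T$ that solves $Pu^-+u^-u_x^-=0$, satisfies the boundary conditions at $0$, and has $u^-(0)=0$ and $u^-(T)=u_1$.
\end{lemma}

\begin{proof}
Extend $u_1$ by zero. By Proposition \ref{known} on $(0,L+1)$, there is a solution $y$ going from $u_1(L+1-\cdot)$ to $0$, with control in $(1/3,2/3)$. Take $u^-(t,x)=y(T-t,L+1-x)$.
\end{proof}

\begin{lemma}\label{reduce}
Assume that $m(r)>0$ for all $r>0$. Suppose that for every $T>0$ and $u_1\in L^2_\rho$ there are $b_0<b$ and a solution $u^+$ of \eqref{sys}, with control in $\F_T(\omega)$, such that $u^+(0)=0$ and $u^+(T)=u_1$ on $(b_0,L)$. Then \eqref{sys} is exactly controllable to $L^2_\rho$ from $\omega$.
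\end{lemma}

\begin{proof}
By Theorem \ref{thD}, we can drive $u_0$ to $0$ during the first half of the time. So we may assume $u_0=0$. Glue the function $u^-$ of Lemma \ref{leftsol} to $u^+$ by Theorem \ref{glue}, at a density point of $\omega$ in $(b_0,b)$.
\end{proof}

\begin{proposition}\label{sharp}
If $\omega$ is regular at $b$, then \eqref{sys} is exactly controllable to $L^2_\rho$ from $\omega$ for $\rho(x)=1/m(b-x)$.
\end{proposition}

\begin{proof}
We check the hypothesis of Lemma \ref{reduce}. Let $a\in(0,b)$ be a density point of $\omega$. Then $I=(a,b)$ is admissible, and $\kappa(x)=m(b-x)/(b-x)$ near $b$.

Let $U\in H^n(0,\infty)$ vanish for $x\ge b$ and satisfy $\p_x^nU=u_1$. Put $r_k=2^{-k}$. Choose $\phi\in C_c^\infty(1/2,2)$ with $\sum_{k\in\mathbb Z}\phi(y/r_k)=1$ for $y>0$, and $\zeta\in C_c^\infty(1/4,4)$ equal to $1$ on $[1/2,2]$. Set $\phi_k(x)=\phi((b-x)/r_k)$ and $\zeta_k(x)=\zeta((b-x)/r_k)$. By Poincar\'e's inequality,
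\[
A_k:=\|\p_x^n(\phi_kU)\|\le C\|u_1\|_{L^2(b-2r_k,b)} .
\]
By \eqref{reg}, the sum of $1/m(r_k)$ over the $k\ge k_0$ with $2r_k>b-x$ is at most $C/m(b-x)$. Since $u_1\in L^2_\rho$, it follows that
\[
S:=\sum_{k\ge k_0}\frac{A_k^2}{m(r_k)}\longrightarrow0\qquad\text{as }k_0\to\infty .
\]

Let $\chi$ be smooth, with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Using the group on the line, define
\[
V_k=\chi\Big(\frac{T-t}{r_k^N}\Big)\,\zeta_k(x)\,e^{-(t-T)D}(\phi_kU).
\]
At unit scale, \eqref{kato} bounds such a function in $L^\infty H^n\cap L^2H^{2n}$ by the $H^n$ norm of its final value. Its image under $P_\sigma$ involves at most $2n$ derivatives of the free solution, so it is bounded in $L^2$ in the same way. Scaling back, we get
\begin{gather*}
\|\p_x^nV_k\|_{L^\infty L^2}\le CA_k,\qquad\|\p_x^{2n}V_k\|\le Cr_k^{1/2}A_k,\\
\|PV_k\|\le Cr_k^{-1/2}A_k,\qquad\|\p_x^nV_k\|_{L^2L^\infty}\le Cr_k^nA_k .
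\end{gather*}
The supports of the $\zeta_k$ have bounded overlap, and $\kappa\asymp m(r_k)/r_k$ on the support of $\zeta_k$. So for large $k_0$, the functions $V=\sum_{k\ge k_0}V_k$ and $\bar u=\p_x^nV$ are supported in $\bar I$ and satisfy
\[
\|\bar u\|_{X_T(\R)}+\|\kappa^{-1/2}PV\|+\|\kappa^{-1/2}\bar u\|_{L^2L^\infty}\le CS^{1/2} .
\]
Also $\bar u(0)=0$, and $\bar u(T)=u_1$ on $(b-r_{k_0},L)$. Moreover
\[
P\bar u+\bar u\bar u_x=\p_x^n(PV)+\p_x(\bar u^2/2),\qquad\|\kappa^{-1/2}\bar u^2\|\le CS .
\]
For large $k_0$, Lemma \ref{corr} applies and gives $u^+=\bar u+w$. This function solves the equation on the whole line and is supported in $[a,b]$. By \eqref{auto}, it satisfies the boundary conditions.
\end{proof}

\begin{proposition}\label{some}
If $m(r)>0$ for all $r>0$, then \eqref{sys} is exactly controllable from $\omega$ to $L^2_\rho$ for some weight $\rho$.
\end{proposition}

\begin{proof}
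It suffices to check the hypothesis of Lemma \ref{reduce} for $T=1,\frac12,\frac13,\dots$, since a solution can rest at $0$. Choose density points $0<b_1<b_2<\cdots$ of $\omega$ that tend to $b$. Each $I_k=(b_k,b_{k+1})$ is admissible, and its function $\kappa$ has a positive infimum. For $k\ge2$, let $\zeta_k\in C_c^\infty(b_{k-1},b_{k+2})$ equal $1$ on $I_k$, and put
\[
\bar u_k=\frac tT\,\zeta_k\,e^{-(t-T)D}(1_{I_k}u_1).
\]
By \eqref{kato} and the Leibniz rule, $P\bar u_k=\sum_{j\le n}\p_x^jg_{j,k}$, where $g_{j,k}$ is supported in the support of $\zeta_k$ and
\[
\|\bar u_k\|_{X_T(\R)}+\sum_j\|g_{j,k}\|\le C_{k,T}\|u_1\|_{L^2(I_k)} .
\]
Let $\bar u=\sum_{k\ge k_0}\bar u_k$. Write $P\bar u+\bar u\bar u_x=\sum\p_x^jg_j$, where $g_j=\sum_{k\ge k_0}g_{j,k}$, with the term $\bar u^2/2$ added when $j=1$.

On $I_l$, only the terms with $|k-l|\le1$ contribute. Hence there are numbers $\eps_k>0$, independent of $k_0$, with the following property. If $\|u_1\|_{L^2(I_k)}\le\eps_k$ for all $k\ge k_0$, then the series above converge absolutely, and for every $l$, Lemma \ref{corr} applies on $I_l$ to $\bar u$ and $1_{I_l}g_j$ and gives a correction $w_l$ and a control of norms at most $2^{-l}$. We choose $\eps_k$ so that it is suitable for each of the times $1,\frac12,\dots,\frac1k$, and we require $k_0\ge1/T$. The $w_l$ live on disjoint intervals, so $w_lw_{l'}=0$ for $l\ne l'$. Therefore $u^+=\bar u+\sum w_l$ solves the equation on the line, with control in $\F_T(\omega)$. It satisfies $u^+(0)=0$ and $u^+(T)=u_1$ on $(b_{k_0},L)$, and the boundary conditions hold by \eqref{auto}.

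Finally, take a weight with $\rho\ge\eps_k^{-2}$ on $I_k$. Every $u_1\in L^2_\rho$ satisfies $\|u_1\|_{L^2(I_k)}\le\eps_k$ for large $k$.
\end{proof}

\subsection{Exact controllability: a necessary condition}

\begin{proposition}\label{nec}
If $\cR(\omega)\cap L^2_\rho$ is not meagre in $L^2_\rho$, then \eqref{wcond} holds.
\end{proposition}

\begin{proof}
Let $\cR_k$ be the set of states $u(T)\in L^2_\rho$ obtained from $0$ with $T\ge1/k$ and $\|u\|_{X_T}+\sum\|h_j\|\le k$. By hypothesis, the closure of some $\cR_k$ contains a ball of $L^2_\rho$ of radius $\eps>0$. Fix $x_0\in(0,b)$ and a real function $\phi\in C_c^\infty(x_0,b)$. We claim that
\begin{equation}\label{packet}
\limsup_{\xi\to+\infty}\ \sup_{u_1\in\cR_k}\Big|\int u_1\phi e^{i\xi x}dx\Big|\le k\,|\omega\cap(x_0,b)|^{1/2}\|\phi\| .
\end{equation}
By the choice of $k$, the supremum is at least $\frac\eps2\|\rho^{-1/2}\phi\cos(\xi x)\|$, which tends to $2^{-3/2}\eps\|\rho^{-1/2}\phi\|$. Concentrating $\phi$ near $x_0$, we deduce from \eqref{packet} that $\rho(x_0)|\omega\cap(x_0,b)|\ge\eps^2/(8k^2)$. This is \eqref{wcond}.

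To prove the claim, we follow a wave packet backward in time. Write $D(i\xi)=-i\Omega(\xi)$, and put $\mu=\Omega'(\xi)\sim N\xi^{2n}$. For large $\xi$, the polynomial $i\Omega(\xi)+D(\lambda)$ has $n$ roots $\lambda_1,\dots,\lambda_n$ with $\re\lambda_l\ge c\xi$. The quotients $\lambda_l/\xi$ have distinct limits. Let $\zeta$ be smooth, equal to $0$ near $0$ and to $1$ near $L$, and set
\[
w=e^{i\Omega(\xi)(t-T)}\Big(\phi\big(x-\mu(T-t)\big)e^{i\xi x}+\zeta(x)\sum_{l=1}^nA_l(t)e^{\lambda_l(x-L)}\Big).
\]
The $A_l$ are determined by the Vandermonde system $\p_x^jw(t,L)=0$, $j<n$. They are linear combinations, with bounded coefficients, of the functions $\phi^{(j)}(L-\mu(T-t))$. Hence $A_l=O(1)$, $A_l'=O(\xi^{2n})$ and $A_l(T)=0$. For $t\le T$, the function $w$ vanishes near $x=0$, and it vanishes on $(0,L)$ when $T-t\ge L/\mu$. Moreover $w(T)=\phi e^{i\xi x}$. For large $\xi$, \eqref{green} gives
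\[
\int u(T)\phi e^{i\xi x}dx=\sum_j(-1)^j\iint h_j\p_x^jw-\iint uu_xw+\iint uPw .
\]
The time integrals are taken over an interval of length $O(\xi^{-2n})$.

We have $\|\p_x^jw\|=O(\xi^{-1})$ for $j<n$. The boundary layer contributes $O(\xi^{-1/2})$ to $\|\p_x^nw\|$. The packet passes only over points $x>x_0$, so
\[
\|1_\omega\p_x^nw\|\le\xi^n\mu^{-1/2}|\omega\cap(x_0,b)|^{1/2}\|\phi\|+O(\xi^{-1/2}),
\]
and $\xi^n\mu^{-1/2}\le1$ for large $\xi$. The nonlinear term is bounded by $\|u\|_{L^\infty L^2}\|u_x\|\,\|w\|_{L^2L^\infty}=O(\xi^{-n})$. Finally, since $D'(i\xi)=-\mu$,
\[
Pw=B(t,x)e^{i\xi x}+e^{i\Omega(\xi)(t-T)}\zeta\sum_lA_l'e^{\lambda_l(x-L)}+O(e^{-c\xi}),
\]
where $B$ and its $x$-derivatives are $O(\xi^{2n-1})$. As $u(t)\in H^n_0(0,L)$, we can integrate by parts $n$ times, which gives $|(u(t),Pw(t))|\le C\xi^{n-1/2}\|u(t)\|_{H^n}$. Hence $\iint uPw=O(\xi^{-1/2})$. All these bounds are uniform on $\cR_k$, and \eqref{packet} follows.
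\end{proof}

\subsection{Proofs of Theorems \ref{thB} and \ref{thA}}
Theorem \ref{thB}(iii) is Proposition \ref{nec}. Exact controllability implies $L^2_\rho\subset\cR(\omega)$, so by Baire's theorem the same proposition gives the necessity in (i) and (ii). The sufficiency in (i) is Proposition \ref{some}. The sufficiency in (ii) follows from Proposition \ref{sharp}, because \eqref{wcond} implies $L^2_\rho\subset L^2_{1/m(b-x)}$.

We turn to Theorem \ref{thA}. If $\omega$ is thick at $b$, it is regular at $b$ and $m(r)\asymp r$. So (i) implies (ii), by Theorem \ref{thB}(ii). Clearly (ii) implies (iv), and (iv) implies (i) by Proposition \ref{nec}. Since $(0,b)$ is thick at $b$, we have $\cH_b\subset\cR((0,b))$, so (iii) implies (iv).

It remains to show that (i) implies (iii). Let $u_1\in\cR((0,b))$, and let $u^+$ be a solution going from $0$ to $u_1$ with control in $\F_T((0,b))$. By resting at $0$ first, we may take $T$ large enough for Lemma \ref{leftsol} to give $u^-$. Glue $u^-$ and $u^+$ at $b$ by Theorem \ref{glue}. The result goes from $0$ to $u_1$, and its control belongs to $\F_T(\omega)$. Hence $\cR((0,b))\subset\cR(\omega)$, and the other inclusion is trivial. \qed

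\section{Regional controllability}\label{s6}

\begin{proof}[Proof of Theorem \ref{thC}]
The second assertion follows from the first and from Theorem \ref{thA}. If $b=L$, the first assertion is Lemma \ref{lin}, because $f-uu_x\in L^2H^{-n}$. Let $b<L$, and put $U=t^2u$.

\smallskip
\noindent\textbf{Step 1: $U\in L^2(0,T;H^{n+1}(b,L))$.} We have $U(0)=0$ and
\[
PU=t^2f+2tu-\tfrac12\big((tu)^2\big)_x .
\]
By Lemma \ref{regu}, the first two sources give solutions with the stated regularity. If $n=2$, then $uu_x\in L^2L^2$ by \eqref{bil}, and Lemma \ref{regu}(i) also covers the third.

Let $n=1$. Suppose that $q\in L^2L^2$, and that its restriction to $(b,L)$ belongs to $L^2H^\beta$, with $0\le\beta\le1$. We claim that the source $q_x$ gives a solution in $L^2(0,T;H^{1+\beta}(b,L))$. Indeed, extend the restriction to $\tilde q\in L^2(0,T;H^\beta(0,L))$. The source $(q-\tilde q)_x$ is covered by Lemma \ref{regu}(ii). The source $\tilde q_x$ is covered by interpolation between Lemma \ref{lin} and Lemma \ref{regu}(i).

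The Gagliardo--Nirenberg inequalities give
\[
\|\varphi^2\|_{H^\beta}\le C\|\varphi\|_{L^\infty}\|\varphi\|_{H^\beta}\le C\|\varphi\|_{L^2}\|\varphi\|_{H^{\beta+1/2}}\qquad(\beta=\tfrac12,1).
\]
Thus $tu^2\in L^2H^{1/2}$. Since $P(tu)=tf+u-\frac12(tu^2)_x$, the claim gives $tu\in L^2(0,T;H^{3/2}(b,L))$. Hence $(tu)^2\in L^2(0,T;H^1(b,L))$, and a second application of the claim completes this step.

\smallskip
\noindent\textbf{Step 2: reduction to $(0,b)$.} On $(b,L)$ the force vanishes, so Step 1 and the equation give $U_t\in L^2(0,T;H^{-n}(b,L))$. There is a linear extension operator from $(b,L)$ to $(0,L)$ that is bounded on $H^s$ for all $-n\le s\le n+1$, and whose values vanish near $0$. It is obtained by a reflection of high order and a cut-off; see \cite[Sections 2.9 and 3.3.4]{Tri}. Apply it to the restriction of $U(t)$, and call the result $\tilde U(t)$. Then
\[
\tilde U\in C([0,T];L^2)\cap L^2H^{n+1},\qquad P\tilde U\in L^2H^{-n},\qquad\tilde U(T)=0 ,
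\]
the last equality because $u(T)=0$ on $(b,L)$.

The function $W=U-\tilde U$ belongs to $X_T$, vanishes for $x>b$, and satisfies $PW\in L^2H^{-n}$. By \eqref{auto}, it satisfies the boundary conditions of \eqref{sys} on the interval $(0,b)$. Lemma \ref{lin} on that interval gives $T^2u(T)=W(T)\in\cH_b$.
\end{proof}

\section{Further comments and open issues}\label{s7}

The above results give a hierarchy of conditions on $\omega$. Positive measure suffices for local controllability to trajectories. Exact controllability to some weighted space on $(0,L)$ holds if and only if $\omega$ has positive measure in every neighborhood of $L$. Exact controllability to the largest possible space $\cH_L$ holds if and only if $\omega$ has positive lower density at $L$. Two comments are in order.
\begin{itemize}
\item[i.] The gluing theorem and the constructions near $b$ need no smallness and work in any time. The restriction to small data or large time comes only from Proposition \ref{known}. We make no claim for large data in small time.
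\item[ii.] When $\omega$ is a neighborhood of $L$, the results of \cite{CPR,CG} also give continuity of the trajectory in $\cH_L$, and extra regularity of the control for $t<T$. We have not pursued these refinements.
\end{itemize}

Condition \eqref{wcond} is necessary for every set, but we have proved its sufficiency only under \eqref{reg}.

\medskip
\noindent\textbf{Problem $\mathcal A$.} What are the admissible weights when $|\omega\cap(b-r,b)|$ does not satisfy \eqref{reg}?
\medskip

Our proof of the sampling inequality uses whole lines $x=y_k$, so it is limited to control sets that do not move.

\medskip
\noindent\textbf{Problem $\mathcal B$.} Which measurable subsets of $(0,T)\times(0,L)$ give exact controllability to $\cH_L$ at time $T$?

\end{document}
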